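# AN EXACT LAW FOR THE NON-DOMINATED SET OF ADAPTIVE SEARCH UNDER NORMAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiple objective search under noise usually reports the sampled points whose estimates are non-dominated. We analyze this set for any adaptive sampling rule and any $m\ge2$ bounded objectives, assuming that the estimates are normal, have comparable variances, and are never revised. We prove a finite-sample bound of optimal order on its size. We also prove a law of large numbers: wherever a limiting potential is differentiable, the density of the reported points is an explicit function of their bias. With $N$ points, $o(\ln N)$ replications each, and independent errors of equal variance, every algorithm reports $(1+o(1))(\ln N)^{m-1}/(m-1)!$ points. If it also keeps sampling near the whole efficient frontier, these points approach weighted-sum optima, and recovering a smooth concave part of the frontier has a sharp replication threshold of order $\ln N$. For more replications and regular sampling, we find the exact spread along the frontier.

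## 1 INTRODUCTION

An approximation to an efficient frontier is judged by its closeness, its spread and its number of points. Huang and Zabinsky (2014) introduced multiple objective probabilistic branch and bound (MOPBnB), which keeps the subregions that contain non-dominated samples, and analyzed closeness. In one of their experiments, noise cut the number of non-dominated points from 1,589 to 22 and reduced their spread. The estimates looked better than the true frontier, while the true values of the same points stayed near it. They left spread and number open, and suggested addressing both through the sample size and partition scheme. We ask what determines the three criteria, and how much any sampling rule can change them.

One group of studies designs algorithms to control the noise (Hunter et al. 2019). Ranking and selection does so on finite sets (Lee et al. 2010). Fieldsend and Everson (2015) re-evaluate non-dominated points, and Huang and Zabinsky (2025) average neighboring observations. The optimism of a selected estimate is known as the optimizer's curse (Smith and Winkler 2006). These studies do not give the size or the distribution of the non-dominated set.

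A second group counts the non-dominated points among $N$ independent random vectors. With independent coordinates, the mean is asymptotic to $(\ln N)^{m-1}/(m-1)!$ (Barndorff-Nielsen and Sobel 1966). For fixed points in a cube with small normal perturbations of size $\sigma$, Damerow and Sohler (2004) obtained a bound of order $\sigma^{-m}(\ln N)^{3m/2-1}$ in their study of extreme points. Díaz and Golin (2018) found growth rates for particular planar distributions with bounded noise, and Calka and Yukich (2021) found exact constants for convex hulls of perturbed spherical samples. All of these results need independence, which fails once a search reacts to its own estimates.

We obtain exact asymptotics without independence. For normal estimates with standard errors of order $\sigma$ that are never revised, every algorithm has $O\big((\ln N+\sqrt{\ln N}/\sigma)^{m-1}\big)$ non-dominated points. Our main theorem gives their limiting density, under a differentiability condition that we then verify in three regimes of the replication number. In these regimes, among algorithms that keep sampling near the whole frontier, the sampling rule matters only through the logarithm of its local effort. A diversity mechanism that shifts effort by constant factors therefore has no first-order effect on spread or number.

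The proof embeds the run in a Poisson process by the soft local times of Popov and Teixeira (2015). Haghtalab, Roughgarden, and Shetty (2021) used a related coupling to bound what an adaptive adversary can do. A one-sided coupling does not suffice here, because the number of non-dominated points is not monotone in the sample. Our main step is a law of large numbers that holds simultaneously for all nearly exponential intensities.

Section 2 sets up the model, Section 3 gives the results, Section 4 evaluates them on two frontiers, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Adaptive Search with a Non-dominated Set

Consider
$$(\mathscr P)\quad \min_{x\in S} f(x),$$
where $f:S\to\mathbb R^m$ is bounded and measurable and $m\ge2$. The variables may be continuous, integer or mixed. A vector $y'$ dominates $y$ if $y'\le y$ and $y'\ne y$. Write $d=m-1$ and $L=\ln N$, with $N\ge3$.

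**Adaptive Search**

**Step 0. Initialize:** Fix $N$ and a noise level $\sigma=\sigma_N>0$, and set $t=1$.

**Step 1. Sample:** Choose $x_t\in S$ by any randomized rule that uses the past. Write $f_t=f(x_t)$.

**Step 2. Estimate:** Simulate $x_t$ to obtain an estimate $\hat f_t$, which is not changed afterwards.

**Step 3. Update:** Let $NS_t$ be the set of indices of the non-dominated vectors among $\hat f_1,\dots,\hat f_t$.

**Step 4. Stop:** If $t=N$, report $NS=NS_N$. Otherwise increase $t$ and return to Step 1.

We assume throughout:

**(A1)** Given the past and the choices made in Step 1, $\hat f_t$ is normal with mean $f_t$ and covariance $\sigma^2V_t$. The eigenvalues of $V_t$ lie in $[1/\kappa,1]$ for a fixed $\kappa$.

The objectives may thus be correlated, and the variance and the replication number may vary between points by bounded factors. In the basic case there are $R$ replications with independent errors of variance $s^2$, so that $\sigma^2=s^2/R$ and $V_t=I$. The model includes MOPBnB with a fixed replication number, and the archive of any evolutionary algorithm that does not revise its estimates.

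The largest of the $N$ errors has order $r=\sigma\sqrt{2L}$, which we take as the unit of length. Put
$$z_t=f_t/r,\qquad Y_t=\hat f_t/r,\qquad q_t(y)=(y-z_t)^\top V_t^{-1}(y-z_t).$$
The conditional density $\phi_t$ of $Y_t$ is $e^{-Lq_t}$ times a factor of order $L^{m/2}$. A *run* is any sequence $(z_t,V_t,Y_t)_{t\le N}$ with this conditional law. Define the *scaled bias*, the *potential* and the *counting measure* by
$$\theta_t=-\nabla q_t(Y_t)=2V_t^{-1}(z_t-Y_t),\qquad u_N(y)=\frac1L\ln\sum_{t\le N}e^{-Lq_t(y)},\qquad \mu_N=L^{-d}\sum_{t\in NS}\delta_{Y_t}.$$
Since $2Lq_t(Y_t)$ is chi-squared, the event $\Omega=\{q_t(Y_t)\le4\text{ for all }t\}$ has probability at least $1-2^{m/2}/N$. On $\Omega$,
$$|Y_t-z_t|\le2\quad\text{and}\quad|\theta_t|\le4\sqrt\kappa. \tag{1}$$

Let $\mathbf 1=(1,\dots,1)$ and $\omega=\mathbf 1/\sqrt m$, and let $\pi$ be the orthogonal projection onto $H=\omega^\perp$. We say that $y$ lies *over* $\pi y$. If $U$ is the sum of a nonempty compact set and $\mathbb R^m_+$, then $\partial U$ is a Lipschitz graph over $H$. At almost every point, for surface measure $dA$, it has a tangent plane with inner unit normal $\nu\ge0$, and $\pi$ has Jacobian $\nu\cdot\omega$ there. Such a point is *regular* if all $\nu_l>0$, and *flat* otherwise. A regular point is minimal in $U$, because a segment descending from it would cross the tangent plane.

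Finally, let $K=\overline{f(S)}+\mathbb R^m_+$. The efficient frontier $\Gamma$ is the set of minimal points of $K$, and $K=\Gamma+\mathbb R^m_+$. We write w.h.p. for "with probability tending to one". Measures converge weakly, and $c,C$ are positive constants that may change between lines.

## 3 Performance Analysis

Lemma 1 and Theorem 2 bound the number of points for finite $N$. Theorem 3 is the main result, and it makes no assumption on the sampling rule. Theorems 5, 6 and 7 evaluate it when $r\to\infty$, $r\to r_0\in(0,\infty)$ and $r\to0$. In the basic case these mean $R\ll\ln N$, $R$ proportional to $\ln N$, and $R\gg\ln N$.

The first lemma compares a region holding non-dominated points with a neighboring region that must be empty. Devillers et al. (2016) and Díaz and Golin (2018) use this idea for independent points.

**Lemma 1** Let $\beta,\rho>0$ and $0<\varepsilon\le1$ satisfy $\beta^2L\ge1$ and $\varepsilon\rho\beta L\ge1$. Let $W$ be the part of a fixed ball of radius $\rho$ within distance $\varepsilon\rho$ of a fixed hyperplane parallel to a coordinate axis. (For $\varepsilon=1$, $W$ may be the whole ball.) Let $\mathcal N=\max_{n\le N}\#\{t\in NS_n:Y_t\in W,\ |\theta_t|\le\beta\}$. Then
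$$P(\mathcal N\ge k)\le\exp\big(C\sqrt\varepsilon\,(\rho\beta L)^d-ck\big),$$
where $c$ and $C$ depend only on $m$ and $\kappa$.

*Proof.* Tile $\mathbb R^m$ by half-open cubic cells of side $h=1/(\beta L)$, ordered coordinatewise. If $|\nabla q_t(y)|\le\beta$, then $L(q_t(y-h\mathbf 1)-q_t(y))\le\sqrt m+m\kappa$. Hence $\phi_t(y-h\mathbf 1)\ge c_0\phi_t(y)$ for a constant $c_0>0$.

Fix an antichain $J$ of cells that meet $W$. Let $E$ be the union of all cells below or equal to a cell of $J$, and let $E'=E-h\mathbf 1$. Call step $t$ a failure if $Y_t\in E'$, and a success if $Y_t\in E\setminus E'$ and $|\theta_t|\le\beta$. Given the past, a failure is at least $c_0$ times as likely as a success. Therefore
$$(1+c_0)^{\#\text{successes}}\,1\{\text{no failure so far}\}$$
is a supermartingale, and $k$ successes precede the first failure with probability at most $(1+c_0)^{-k}$.

Suppose that $k$ points are counted at time $n$, and let $J$ consist of the maximal cells containing them. An observation in $E'$ would dominate one of these points. So, for this $J$, there have been $k$ successes and no failure.

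It remains to count antichains. The cells meeting $W$ fit in a box with $n_0\le C\rho/h$ cells per side. Let the unit normal of the hyperplane satisfy $\nu_i=0$ and $|\nu_j|\ge m^{-1/2}$. In each of the $n_0^{m-2}$ sections parallel to the $(i,j)$ plane, these cells fit in an $n_0\times p$ rectangle with $p\le C\varepsilon\rho/h$. The rectangle has $\binom{n_0+p}{p}\le\exp(C\sqrt\varepsilon\rho/h)$ antichains. Multiply over the sections and take a union bound. □

**Theorem 2** Let $\Delta$ be the diameter of $f(S)$ and let $\Lambda=(L+\Delta\sqrt L/\sigma)^d$. There is a constant $C=C(m,\kappa)$ such that, for every algorithm and every $\alpha\in(0,1)$,
$$P\Big(\max_{n\le N}|NS_n|>C\big(\Lambda+\ln\tfrac1\alpha\big)\Big)\le\alpha+\frac{2^{m/2}}N,\qquad E\max_{n\le N}|NS_n|\le C\Lambda .$$

*Proof.* Use (1) and Lemma 1 with $\beta=4\sqrt\kappa$, $\varepsilon=1$ and $\rho=2+\Delta/r$. Off $\Omega$, use $|NS_n|\le N$. □

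Theorems 5–7 show that this order is attained. We now turn to the exact law.

**Theorem 3** Consider runs with $N\to\infty$ in which $|z_t|$ is bounded by a constant. Every subsequence has a further subsequence that can be realized on one probability space so that the following hold almost surely. The potentials $u_N$ converge locally uniformly to a function $u$, and $\mu_N$ converges to a measure $\mu$. With $Z=\{u\ge0\}$ and $U=Z+\mathbb R^m_+$:

(i) The set $\{Y_1,\dots,Y_N\}$ converges to $Z$ in Hausdorff distance. Every limit point $(y,\theta)$ of pairs $(Y_t,\theta_t)$ with $t\in NS$ satisfies $y\in\partial U$ and $u(y)=0$. If $u$ is differentiable at $y$, then $\theta=\nabla u(y)$.

(ii) The measure $\mu$ has a bounded density with respect to $dA$ on $\partial U$. The density vanishes at almost every flat point. At almost every regular point where $u$ is differentiable,
$$\frac{d\mu}{dA}=\frac{\partial_1u\cdots\partial_mu}{|\nabla u|}\qquad(0/0=0). \tag{2}$$

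*Proof.* See Appendix A. □

The limits may be random. When they are not, the subsequence statement gives convergence in probability along the whole sequence, and we use it in this way below. At points where $u$ is not differentiable we do not identify the density. Such points play no role in Theorems 5–7.

In the original units, (i) and (2) say that the number of reported points per unit area of the estimated frontier is asymptotically
$$\frac{b_1\cdots b_m}{|b|},\qquad b=(\sigma^2V_t)^{-1}(f_t-\hat f_t). \tag{3}$$
Thus the local bias determines the local number of points, by a formula in which the algorithm does not appear.

To locate the true values, we need the algorithm not to abandon any part of the frontier.

**(A2)** $V_t=I$ and $\sigma$ is bounded. For every $z\in\Gamma$ and $\varepsilon>0$, w.h.p. at least $N\exp(-\varepsilon\sqrt L)$ steps have $|f_t-z|<\varepsilon$.

The sampling condition holds if $f$ is continuous on a box and a fixed fraction of the points is sampled uniformly. The remaining points may be chosen in any way.

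**Lemma 4** Assume (A2) and $\inf_N r>0$. Then, uniformly over $t\in NS$ and in probability,
$$r-o(1)\le\operatorname{dist}(\hat f_t,K)\le|\hat f_t-f_t|\le r+o(1).$$

*Proof.* Fix a small $\varepsilon>0$. A standard normal vector has norm above $x\ge1$ with probability at most $Cx^me^{-x^2/2}$. Taking $x=\sqrt{2L}+\varepsilon/\sigma$, some error exceeds $r+\varepsilon$ with probability at most $CL^{m/2}\exp(-\varepsilon\sqrt{2L}/\sigma)\to0$.

For the lower bound, let $z$ range over a finite $\varepsilon$-net of $\Gamma$, and $y$ over an $\varepsilon$-net of the ball $B(z,r-4\varepsilon)$. There are $O(L^{m/2})$ pairs. A step with $|f_t-z|<\varepsilon$ has $\hat f_t\in B(y,\varepsilon)$ with conditional probability at least
$$c\exp\big(-(r-2\varepsilon)^2/2\sigma^2\big)\ge cN^{-1}\exp(\varepsilon\sqrt{2L}/\sigma).$$
By (A2), w.h.p. there are at least $N\exp(-\varepsilon\sqrt{L/2}/\sigma)$ such steps. The probability that this many occur and all miss is at most $\exp(-ce^{c\sqrt L})$. So w.h.p. every point of $\Gamma+B(0,r-4\varepsilon)$ is within $3\varepsilon$ of an estimate.

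If $\operatorname{dist}(y,K)\le r-4\varepsilon(1+\sqrt m)$, then $y-4\varepsilon\mathbf 1$ is coordinatewise at least some point of that set. Hence an estimate dominates $y$. □

**Theorem 5** Suppose that $V_t=I$ and $r\to\infty$. For every algorithm,
$$|NS|\,/\,(\ln N)^{m-1}\to1/(m-1)!\quad\text{in probability.}$$
Under (A2), the following also hold in probability.

(a) The true values $f_t$, $t\in NS$, approach uniformly the set of points of $\overline{f(S)}$ that minimize $\nu\cdot z$ for some unit vector $\nu\ge0$.

(b) Their empirical distribution converges to the law of the minimizer of $\sum_l\sqrt{w_l}\,z_l$ over $\overline{f(S)}$, where $w$ is uniform on the unit simplex.

*Proof.* Since $z_t\to0$ uniformly, $u(y)=1-|y|^2$. The regular points of $\partial U$ are the points $-\nu$ with $\nu>0$ a unit vector, and (2) gives the density $2^d\prod_l\nu_l$. The map $w_l=\nu_l^2$ carries this measure to $dw_1\cdots dw_d$ on the simplex, which has mass $1/d!$.

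Put $\nu^t=-\hat f_t/|\hat f_t|$ for $t\in NS$. By Theorem 3(i), these vectors approach the nonnegative orthant and $|\hat f_t|\sim r$. For $z\in\overline{f(S)}$,
$$|\hat f_t-z|=|\hat f_t|+\nu^t\cdot z+O(1/r).$$
Lemma 4 therefore gives $\nu^t\cdot f_t\le\min_z\nu^t\cdot z+o(1)$, and (a) follows by compactness. The concave function $\nu\mapsto\min_z\nu\cdot z$ is differentiable almost everywhere, so the minimizer is unique for almost every $\nu$. For such $\nu$, the convergence $\nu^t\to\nu$ forces $f_t$ to converge to that minimizer. The extended continuous mapping theorem gives (b). □

Pareto dominance is often preferred to weighted sums because it reaches concave parts of a frontier. Under (A2), with a fixed number of replications, that advantage disappears as the sample grows. The next theorem shows what it costs to keep it. For a regular point $z\in\partial K$ with normal $\nu$, let
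$$\operatorname{reach}(z)=\sup\{\rho\ge0:\operatorname{dist}(z-\rho\nu,K)=\rho\}.$$
This is the radius of the largest ball that touches $K$ at $z$ from outside.

**Theorem 6** Assume (A2) and $r\to r_0\in(0,\infty)$. Let $K_{r_0}=\{y:\operatorname{dist}(y,K)\le r_0\}$. Then, in probability,
$$\Big(\frac{\sigma}{\sqrt{2L}}\Big)^d\sum_{t\in NS}\delta_{\hat f_t}\;\to\;\nu_1\cdots\nu_m\,dA\quad\text{on }\partial K_{r_0}. \tag{4}$$
The corresponding measure of the true values converges to the image of this limit under $y\mapsto y+r_0\nu(y)$. Moreover, for a regular point $z\in\partial K$:

(a) if $r_0<\operatorname{reach}(z)$, then $\min_{t\in NS}|f_t-z|\to0$ in probability;

(b) if $r_0>\operatorname{reach}(z)$, then w.h.p. a fixed neighborhood of $z$ contains no $f_t$ with $t\in NS$.

In the basic case, the threshold for recovering $z$ is therefore
$$R=\frac{2s^2\ln N}{\operatorname{reach}(z)^2}. \tag{5}$$

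*Proof.* By (A2) and the definition of $u_N$, every limit $u$ satisfies
$$1-|y-z|^2/r_0^2\;\le\;u(y/r_0)\;\le\;1-\operatorname{dist}(y,K)^2/r_0^2\qquad(y\in\mathbb R^m,\ z\in\Gamma). \tag{6}$$
Hence $r_0U=K_{r_0}$.

Let $y$ be a regular point of $\partial K_{r_0}$, and let $z$ be a nearest point of $K$. The ball $B(z,r_0)$ lies in $K_{r_0}$, so $z=y+r_0\nu$ and $z$ is unique. Also $z\in\Gamma$, since otherwise moving $z$ down within $K$ would bring it closer to $y$. A distance function is differentiable at points outside the set that have a unique nearest point. So the two bounds in (6) agree to first order at $y$, and $\nabla u(y/r_0)=2\nu$. Now (2) gives (4). The statement on true values follows from Theorem 3(i) and $f_t=\hat f_t+r\theta_t/2$.

For (a), choose $r'$ between $r_0$ and $\operatorname{reach}(z)$, and put $y=z-r_0\nu$. The open ball $B(z-r'\nu,r')$ misses $K$, so $z$ is the only nearest point to $y$. The concentric open ball of radius $r'-r_0$ misses $K_{r_0}$ and touches it at $y$. As $\nu>0$, the point $y$ is minimal in $K_{r_0}$. By (6) and Theorem 3(i), some estimates converge to $y$. Each is dominated by or equal to a non-dominated estimate, and these also converge to $y$ by minimality. By Lemma 4, their true values converge to $z$.

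For (b), Lemma 4 shows that the reported true values approach the closed set of points of $K$ that are touched from outside by a ball of radius $r_0$. A ball touching at $z$ must have center $z-r_0\nu$, so $z$ is not in this set. □

When $r\to0$, we allow the sampling effort and the covariance to vary along the frontier.

**(A3)** W.h.p. every point of $\Gamma$ is within $r$ of some $f_t$. For almost every regular $z\in\partial K$ there are a number $a(z)\in(0,1]$ and a matrix $V(z)$ with the following property. For every $T>0$ and every deterministic sequence $z^N\in\Gamma$ with $|z^N-z|=O(r)$, the number of steps with $|f_t-z^N|\le Tr$ is $N^{a(z)+o(1)}$, and $V_t\to V(z)$ uniformly over these steps, both in probability.

For example, (A3) holds with $a=1$ if $f$ is Lipschitz on a box, $V_t$ is constant, $\sigma=N^{-o(1)}$, and a fixed fraction of the points is uniform. It holds with $a=1-bd$ if $V_t=I$, the $f_t$ are independent and uniform on the unit simplex, and $\sigma=N^{-b}$ with $0<b<1/d$.

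**Theorem 7** Assume (A3) and $r\to0$. Then, in probability,
$$\Big(\frac{\sigma}{\sqrt{2L}}\Big)^d\sum_{t\in NS}\delta_{f_t}\;\to\;\Big(\frac{a(z)}{\nu^\top V(z)\nu}\Big)^{d/2}\nu_1\cdots\nu_m\,dA$$
on the regular part of $\partial K$.

*Proof.* See Appendix B. □

The exponent $a(z)$ is the only trace of the sampling rule. With two objectives, doubling the density of points on part of the frontier requires raising the number of samples there to the fourth power. Multiplying the replications there by four has the same effect.

## 4 Examples

We take two objectives, the basic noise model, and any algorithm satisfying (A2).

- **Quarter circle.** Let $\Gamma=\{z\ge0:|z|=1\}$. Every interior point has reach 1, so the threshold (5) is $R=2s^2\ln N$. For $r_0<1$, the regular part of $\partial K_{r_0}$ consists of a quarter circle of radius $1-r_0$ and two quarter circles of radius $r_0$ about the end points of $\Gamma$. For $r_0\ge1$, only two arcs about the end points remain, and they meet on the diagonal. Integrating (4) gives
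$$\frac{|NS|}{\ln N}\to\begin{cases}1+1/r_0,&r_0\le1,\\[2pt]1+\sqrt{2r_0^2-1}\,/\,r_0^2,&r_0\ge1.\end{cases}$$
The limiting distribution of the true values puts total mass $\min\{1,\,2r_0/(1+r_0)\}$ on the two end points. Even with four times the threshold number of replications, this mass is $2/3$.

- **Fonseca and Fleming function.** This test problem, used by Huang and Zabinsky (2014), has the frontier $(1-e^{-(x-1)^2},\,1-e^{-(x+1)^2})$ for $|x|\le1$. At $x=0$ it is concave with radius of curvature $\sqrt8/e$, so the reach there is at most $\sqrt8/e$. Suppose that $R/(s^2\ln N)$ tends to a limit below $e^2/4$. By Theorems 5 and 6, w.h.p. no reported true value lies in a fixed neighborhood of the middle of the frontier.

## 5 Conclusion

For normal estimates that are never revised, the number and spread of the non-dominated points are tied to their bias by (3). For algorithms that keep sampling near the whole frontier, this gives explicit limits for all three criteria and the replication threshold (5). In these limits, spread responds polynomially to replications and only logarithmically to the placement of samples.

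The results do not cover procedures that revise or pool estimates, such as the increasing replication rule of the original MOPBnB or the neighbor averaging of Huang and Zabinsky (2025). The large parameter in the limit theorems is $\ln N$, and we give no rate of convergence. Rates and non-normal noise are natural next questions.

## A Proof of Theorem 3

We first prove two laws of large numbers. Let $n$ be a multiple of $k$, and divide $\{1,\dots,n\}^d$ into cubes of side $k$. A *$k$-terrace* is an integer-valued function $j$ that is constant on each of these cubes and satisfies $|j|\le n^2$ and $|j(b)-j(b')|\le\|b-b'\|_\infty$. The truncation in the next proof follows the approach used for greedy lattice animals (Cox et al. 1993).

**Lemma 8** Let $X\ge0$ have finite moments of all orders. Let each $X_{b,j}$, for $b\in\{1,\dots,n\}^d$ and $j\in\mathbb Z$, have the law of $X$, with the families $(X_{b,j})_j$ independent over $b$. For every $\varepsilon>0$ and every sufficiently large fixed $k$, w.h.p. as $n\to\infty$,
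$$\Big|n^{-d}\sum_bX_{b,j(b)}-EX\Big|\le\varepsilon\quad\text{for all $k$-terraces }j.$$

*Proof.* W.h.p. all $X_{b,j}$ with $|j|\le n^2$ are at most $n^{1/4}$. Let $i$ be large with $2^i\le n^{1/4}$, and put $p=4^i$. Then $P(X>2^i)\le p^{-m}$.

Divide the sites into at most $(2n/p)^d$ boxes of side at most $p$, and record $\lfloor j/p\rfloor$ at the lowest corner of each box. Neighboring entries differ by at most one, so there are at most $(2n^2+1)3^{(2n/p)^d}$ records. A record confines each $j(b)$ to $3p$ values. For all terraces with a given record, the number of $b$ with $X_{b,j(b)}>2^i$ is therefore bounded by one sum of independent indicators, of mean at most $3(n/p)^d$. This sum exceeds $C(n/p)^d$ with probability at most $\exp((6-C)(n/p)^d)$.

Since $n/p\ge\sqrt n$, a union bound over the records and over $i\ge i_0$ succeeds when $C$ is large. So w.h.p., for all terraces,
$$\sum_bX_{b,j(b)}1\{X_{b,j(b)}>2^{i_0}\}\le\sum_{i\ge i_0}2^{i+1}C(n/4^i)^d\le4C2^{-i_0}n^d .$$
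Choose $i_0$ so that $4C2^{-i_0}$ and $E[X1\{X>2^{i_0}\}]$ are below $\varepsilon/3$.

For the truncated variables and one terrace, Hoeffding's inequality bounds the probability of a deviation $\varepsilon/3$ by $2e^{-cn^d}$, with $c$ independent of $k$. There are at most $(2n^2+1)3^{(n/k)^d}$ terraces, so a large $k$ completes the proof. □

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^m\times\mathbb R_+$. For a vector $\theta>0$, put
$$\gamma(\theta)=\theta_1\cdots\theta_m/(\theta\cdot\omega),\qquad\theta_{\min}=\min_l\theta_l .$$
Let $Q\subset H$ be the cube of side $\lambda$ centered at the origin. Let $3Q$ be the concentric cube of side $3\lambda$, and let $D=\{y:\pi y\in3Q,\ |\theta\cdot y|\le3\lambda\}$. For a function $g$, define
$$P_g=\{y:(y,v)\in\Pi,\ \ln v\le\theta\cdot y+g(y)\}.$$

**Lemma 9** For every $\theta>0$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds w.h.p. as $\lambda\to\infty$. For all $\eta$-Lipschitz functions $g:D\to[-\lambda,\lambda]$ simultaneously, the number of minimal points of $P_g\cap D$ that lie over $Q$ is within $\varepsilon\lambda^d$ of $\gamma(\theta)\lambda^d$.

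*Proof.* Constants may depend on $\theta$. We will choose, in this order, a large $M$, a large $\ell$, a small $\delta\le1/2$, a large integer $k$, and a small $\eta\le\theta_{\min}/2$. Extend $g$ to $\mathbb R^m$ by composing it with the nearest-point projection onto the convex set $D$, and put $\Phi(y)=\theta\cdot y+g(y)$.

*Brackets.* Tile $H$ by cubes $Q_b$ of side $\ell$, grouped into cubes of side $k\ell$. Call $T_b=\pi^{-1}Q_b$ a block. For $j\in\mathbb Z$, write $\zeta=\zeta_j(y)=\theta\cdot y+j\delta$ and
$$P^\pm_{b,j}=\{y\in T_b:(y,v)\in\Pi,\ \ln v\le\zeta\pm\delta(2+|\zeta|)\}.$$
On each line $w+\mathbb R\omega$ the function $\Phi$ has a unique zero $y(w)$, and $y(\cdot)$ is $C$-Lipschitz. Hence $g(y(\cdot))$ is $C\eta$-Lipschitz. Set $j(b)=\lfloor g(y(w))/\delta\rfloor$, where $w$ is the center of the group containing $b$. For small $\eta$, the values on touching groups differ by at most one. Also $|j|\le\lambda/\delta+1$. So for large $\lambda$, $j$ is a $k$-terrace on any cube of groups whose side has order $\lambda$.

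For $y\in T_b$ and $j=j(b)$ we have $|\zeta_j(y(w))|\le\delta$, so $|y-y(w)|\le C(k\ell+|\zeta|)$. For small $\eta$ it follows that
$$|\Phi(y)-\zeta|=|g(y)-j\delta|\le\delta(2+|\zeta|). \tag{7}$$
Thus $P^-_{b,j(b)}\subset P_g\cap T_b\subset P^+_{b,j(b)}$.

*Scores.* Put $c_1=\theta_{\min}/6$. For each $(b,j)$ define three variables.

- $X^+$ counts the points of $P^+$ that no point of $P^-$ dominates.
- $X^-$ counts the points of $P^-$ that no point of $P^+$ dominates, that have $|\zeta|\le M$, and that lie at least $\sqrt\ell$ from $\partial T_b$.
- $X^0$ is the sum of $(4|\zeta|/c_1)^d$ over the points of $P^+$ with $\zeta\le-c_1\sqrt\ell$.

These variables do not involve $g$. Their laws do not depend on $(b,j)$, by translation invariance, and different blocks are independent.

All three have finite moments of all orders. The variable $X^-$ is at most a Poisson count, and $E(X^-)^2\le C_M\ell^{2d}$. The points contributing to $X^0$ have intensity at most $C\ell^de^{-|\zeta|/2}d\zeta$. This also shows that $EX^0\to0$ as $\ell\to\infty$, uniformly in $\delta$.

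For $X^+$, note that in one block a point dominates every point whose $\zeta$ is larger by $C\ell$. Let $I$ be the least integer $i\ge0$ such that $P^-$ has a point with $\zeta\le i$. Then $P(I=i)\le\exp(-ce^{i/2})$ for $i\ge1$. On $\{I=i\}$, $X^+$ is at most the number of points of $P^+$ with $\zeta\le i+C\ell$, which is Poisson with mean at most $C_\ell e^{2i}$. The Cauchy–Schwarz inequality gives all moments.

*Means.* For $w\in Q_b$, let $\chi(w)$ be the integral of $e^{-\theta\cdot x}$ over $\{x\ge0:w-\pi x\in Q_b\}$. When $\delta=0$, the number of points of the block that dominate $y$ is Poisson with mean $e^\zeta\chi(\pi y)$. Apply the Mecke formula and dominated convergence, and integrate along the lines parallel to $\omega$. As $\delta\to0$, this gives
$$EX^+\to\int_{Q_b}\frac{dw}{(\theta\cdot\omega)\chi(w)},\qquad EX^-\to\int_{Q_b^\circ}\frac{\exp(-e^{-M}\chi(w))-\exp(-e^M\chi(w))}{(\theta\cdot\omega)\chi(w)}\,dw,$$
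where $Q_b^\circ$ is the part of $Q_b$ at least $\sqrt\ell$ from its boundary.

Since $\omega$ is interior to the orthant, $\chi\ge c$ uniformly in $w$ and $\ell\ge1$. Also $\chi(w)\to1/\prod_l\theta_l$ as the distance from $w$ to $\partial Q_b$ grows. So $M$, $\ell$ and $\delta$ can be chosen to make both $\ell^{-d}EX^\pm$ as close to $\gamma(\theta)$ as we wish.

*Upper bound.* W.h.p., simultaneously for all $g$, the set $P_g$ has no point over $3Q$ with $\theta\cdot y<-3\lambda$. Indeed, the expected number for $g\equiv\lambda$ is $O(\lambda^de^{-2\lambda})$. On this event, a minimal point of $P_g\cap D$ over $Q$ is dominated by no point of $P_g$ in its block. It is therefore counted by $X^+_{b,j(b)}$. Apply Lemma 8 to the smallest cube of groups covering $Q$.

*Lower bound.* Use the largest cube of groups inside $Q$. A point $y$ counted by $X^-_{b,j(b)}$ lies in $P_g\cap D$ and is minimal in its own block. Call $b$ *shadowed* if such a point $y$ is dominated by a point $y'\in P_g\cap D$ in another block $b'$. In that case $|y-y'|\ge\sqrt\ell$. With $\zeta'=\zeta_{j(b')}(y')$, (7) gives
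$$\zeta'-1-|\zeta'|/2\;\le\;\Phi(y')\;\le\;\Phi(y)-\tfrac12\theta_{\min}|y-y'|\;\le\;2M-\tfrac12\theta_{\min}|y-y'|.$$
For large $\ell$, this forces $\zeta'\le-c_1|y-y'|$. At most $(4|\zeta'|/c_1)^d$ blocks lie within distance $|\zeta'|/c_1$ of $y'$. So the number of shadowed blocks is at most $\sum X^0$, summed over a cube of groups covering $3Q$.

By Cauchy–Schwarz, the number of minimal points over $Q$ is at least
$$\sum X^--\Big(\sum(X^-)^2\Big)^{1/2}\Big(\sum X^0\Big)^{1/2},$$
with all scores evaluated along the terrace. Apply Lemma 8 to the three sums with a small accuracy $\varepsilon'$. The subtracted term is then at most $C_M\lambda^d(EX^0+\varepsilon')^{1/2}$. This is an arbitrarily small multiple of $\lambda^d$, because $\ell$ is chosen after $M$. □

*Proof of Theorem 3.*

**Step 1. Poisson representation.** We use Proposition 4.1 of Popov and Teixeira (2015). Given a probability density $\phi$, let $\xi$ be the least number such that the graph of $\xi\phi$ contains a point $(Y,v)$ of $\Pi$. Then $Y$ has density $\phi$, and $\xi$ is an independent standard exponential variable. Removing that point and lowering all others by $\xi\phi$ leaves a unit Poisson process independent of $(Y,\xi)$.

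Apply this repeatedly, drawing $(z_t,V_t)$ from its conditional law given the earlier steps. This realizes the run, together with independent exponentials $\xi_t$ that are independent of the run, so that
$$\{Y_1,\dots,Y_N\}=\{y:(y,v)\in\Pi,\ v\le G(y)\},\qquad G=\sum_t\xi_t\phi_t. \tag{8}$$
Let $\tilde u_N=L^{-1}\ln(L^{-m}G)$. Given the run, $G(y)/\sum_t\phi_t(y)$ is a convex combination of the $\xi_t$. It has mean one, and by Jensen's inequality its moment of order $-1/2$ is at most $E\xi_1^{-1/2}<\infty$. Hence $\tilde u_N(y)-u_N(y)\to0$ in probability for each $y$.

**Step 2. The cloud of estimates.** For independent standard normal vectors, the first $n$ divided by $\sqrt{2\ln n}$ converge almost surely to the unit ball in Hausdorff distance (Goodman 1988).

Fix $\varepsilon>0$ and a ball $B$ that contains every possible $B(z_t,3)$. Divide the possible pairs $(z_t,V_t)$ into finitely many classes of sufficiently small diameter. For a class $i$ that is used $n_i\ge1$ times, let $a_i=(\ln n_i)/L$, and let $q^i$ be the quadratic function of a representative.

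The class of a step is chosen before its noise. So the vectors $\sqrt{2L}\,V_t^{-1/2}(Y_t-z_t)$ of one class form an initial segment of an independent standard normal sequence. By the cited result, the vectors $V_t^{-1/2}(Y_t-z_t)$ of class $i$ are within Hausdorff distance $o(1)$, in probability, of the ball of radius $\sqrt{a_i}$. This is uniform in $n_i\le N$, since both sets shrink to the origin when $n_i$ is bounded.

Thus w.h.p. $q_t(Y_t)\le a_i+\varepsilon$ in class $i$, and the $Y_t$ of the class fill the ellipsoid $\{q^i\le a_i\}$ to within $O(\varepsilon)$. Also $u_N=\max_i(a_i-q^i)+O(\varepsilon)$ on $B$. It follows that w.h.p., for all $t$ and all $y\in B$,
$$u_N(y)\ge q_t(Y_t)-q_t(y)-O(\varepsilon)\ge\theta_t\cdot(y-Y_t)-\kappa|y-Y_t|^2-O(\varepsilon), \tag{9}$$
and every $y\in B$ with $u_N(y)\ge-\varepsilon$ is within $O(\sqrt\varepsilon)$ of some $Y_t$.

**Step 3. Passing to the limit.** The functions $u_N$ are locally uniformly bounded. Both $u_N+\kappa|y|^2$ and $\tilde u_N+\kappa|y|^2$ are convex, since the logarithm of a sum of exponentials of convex functions is convex. Together with Theorem 2 and (1), this makes $(u_N,\mu_N)$ tight.

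Take a subsequence that converges in law, and use Skorokhod's representation to make the convergence almost sure. Draw each run and its Poisson process from their conditional law given $(u_N,\mu_N)$.

By the Borel–Cantelli lemma and a diagonal argument, we may pass to a further subsequence along which each of countably many prescribed w.h.p. statements holds eventually, almost surely. We prescribe $\Omega$, the conclusions of Steps 1 and 2 for rational $y$ and $\varepsilon$, the bounds $\mathcal N\le C\sqrt\varepsilon(\rho\beta L)^d$ from Lemma 1 for rational data, and the instances of Lemma 9 specified in Step 5. The rest of the proof is deterministic.

By convexity, $\tilde u_N\to u$ locally uniformly. Moreover, if $u$ is differentiable at $y_0$, then
$$\nabla\tilde u_N(y)\to\nabla u(y_0)\quad\text{as }N\to\infty\text{ and }y\to y_0 \tag{10}$$
(Rockafellar 1970, Theorems 10.8 and 24.5).

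Step 2 gives the Hausdorff convergence to $Z$. A limit point $y$ of non-dominated estimates lies in $Z$. It is not interior to $U$, because otherwise $Z$ would contain a point strictly below $y$ in every coordinate, with estimates nearby. So $y\in\partial U$ and $u(y)=0$. In the limit, (9) reads $u(y')\ge\theta\cdot(y'-y)-\kappa|y'-y|^2$ for $y'$ near $y$. Hence $\theta=\nabla u(y)$ if the gradient exists. This proves (i).

**Step 4. Degenerate points.** Lemma 1 gives $\mu(B(y,\rho))\le C\rho^d$ for all balls. So $\mu$ has a bounded density on $\partial U$, and its projection has a bounded density $p$ on $H$. It suffices to consider points $y_0\in\partial U$ that have a tangent plane and for which $\pi y_0$ is a Lebesgue point of $p$.

Suppose $y_0$ is flat. For every $\varepsilon>0$ and all small $\rho$, the set $\partial U\cap B(y_0,\rho)$ lies within $\varepsilon\rho$ of a rational hyperplane parallel to an axis. Lemma 1 gives $p(\pi y_0)\le C\sqrt\varepsilon$, so $p(\pi y_0)=0$.

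Suppose $y_0$ is regular and $\theta=\nabla u(y_0)$ exists. Being minimal in $U$, the point $y_0$ lies in $Z$, and $u(y_0)=0$. If $\theta=0$, then by (i), for every $\beta>0$, all non-dominated points close enough to $y_0$ eventually have $|\theta_t|\le\beta$. Lemma 1 gives $p(\pi y_0)\le C\beta^d$, so again $p(\pi y_0)=0$.

If $\theta\ne0$, every direction $x$ with $\theta\cdot x>0$ points into $Z\subset U$. Hence $\theta=|\theta|\nu>0$. This is the remaining case.

**Step 5. The exact density.** For rational $\varepsilon>0$ and any vector $\theta'>0$, put $\tau=\min\{1,\theta'_{\min}\}/10$. Take $\eta\le\varepsilon$ from Lemma 9, reduced further, depending only on $\theta'$, as needed for (11) and (12). For each $\varepsilon$, countably many of the open balls $B(\theta',\eta/2)$ cover the open orthant.

For these $\theta'$ and for rational $y_1$ and $\rho$, we prescribe the conclusion of Lemma 9 with $\lambda=\rho L$. It is applied to the image of $\Pi$ under the measure-preserving map $(y,v)\mapsto(L(y-y_1),L^{-m}v)$.

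Now choose such a $\theta'$ with $|\theta-\theta'|<\eta/2$, a small $\rho$, and $y_1$ with $|y_1-y_0|\le\rho^2$. Write $\psi(y)=\theta'\cdot(y-y_1)$. In the coordinates of the run, $Q$ is the cube of side $\rho$ centered at $\pi y_1$, and $D=\{y:\pi y\in3Q,\ |\psi(y)|\le3\rho\}$. Differentiability at $y_0$ gives $|u-\psi|\le C(\theta')\eta\rho+o(\rho)$ on $D$. The tangent plane gives the same bound for $|\psi|$ on the part of $\partial U$ over $3Q$. Therefore
$$|u-\psi|<\tau\rho\quad\text{on }D, \tag{11}$$
$$|\psi|<\tau\rho\quad\text{on the part of $\partial U$ over }3Q. \tag{12}$$

By (10) and (11), the function $g(x)=L\tilde u_N(y_1+x/L)-\theta'\cdot x$ is eventually $\eta$-Lipschitz and bounded by $\lambda$ on the image of $D$. By (8) and Lemma 9, the number of minimal points of $\{Y_t\}\cap D$ over $Q$ is within $\varepsilon(\rho L)^d$ of $\gamma(\theta')(\rho L)^d$.

For large $N$, these are exactly the non-dominated estimates over $Q$. In one direction, those estimates lie in $D$ by (i) and (12).

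For the other direction, let $y$ be minimal in $\{Y_t\}\cap D$ and lie over $Q$. The point of $y+\mathbb R\omega$ with $\psi=2\tau\rho$ belongs to $Z$ by (11), so it is within $o(1)$ of an estimate. Minimality then forces $\psi(y)\le3\tau\rho$.

Suppose that an estimate $y'$ dominates $y$. By (i), the segment $[y',y]$ lies in $U-o(1)\mathbf 1$. By (12), each point $y''$ of the segment over $3Q$ has $\psi(y'')\ge-2\tau\rho$. Hence
$$|y-y''|\le5\tau\rho/\theta'_{\min}\le\rho/2 .$$
So the whole segment lies over $3Q$ and $y'\in D$, contradicting minimality.

The boundary of $\pi^{-1}Q$ has $\mu$-measure zero, so $|\rho^{-d}\mu(\pi^{-1}Q)-\gamma(\theta')|\le\varepsilon$. Letting $\rho\to0$ and then $\varepsilon\to0$ gives $p(\pi y_0)=\gamma(\theta)$. Multiplying by the Jacobian $\nu\cdot\omega$ gives (2). □

## B Proof of Theorem 7

*Proof.* Let $\mathcal E$ be the event that both $\Omega$ and the first part of (A3) hold. On $\mathcal E$, all estimates lie in $K-2r\mathbf 1$, and every point of $K+4r\mathbf 1$ is dominated by an estimate. So each non-dominated estimate is within $Cr$ of the point of $\partial K$ with the same projection.

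Fix $T\ge1$, and let $Q_T\subset H$ be the centered cube of side $T$. For $w\in H$, put
$$M_N(w)=(TL)^{-d}\,\#\{t\in NS:\pi\hat f_t\in w+rQ_T\}\,1_{\mathcal E}.$$
For large $N$, $M_N$ vanishes outside a bounded set that does not depend on $T$. In units of $r$, the counted points lie in a deterministic ball of radius $CT$. Lemma 1 therefore gives $EM_N(w)^2\le C$.

Let $z\in\partial K$ lie over $w$. If $z$ is flat, the counted points eventually lie within distance $C$ of its tangent plane, in the same units. Lemma 1 with $\varepsilon=1/T$ then gives $\limsup EM_N(w)\le CT^{-1/2}$.

Now let $z$ be a regular point at which (A3) holds and whose projection is a density point of the projected regular set. Almost every regular point qualifies. Write $a=a(z)$, $V=V(z)$ and $v=\nu^\top V\nu$. We claim that, in probability,
$$M_N(w)\to p(w):=(4a/v)^{d/2}\,\nu_1\cdots\nu_m/(\nu\cdot\omega). \tag{13}$$

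Move the origin to $z$, so that $K/r$ converges locally to the half-space $\nu\cdot y\ge0$. Fix a large $T'$. Form a modified run by replacing each mean $z_t$ of norm above $T'$ by $T'\nu$, keeping its noise. Theorem 3 applies to this run. Let $u$ be a limit of its potentials.

There are $N^{a+o(1)}$ unmodified steps, and they satisfy $\nu\cdot z_t\ge-o(1)$. For $\nu\cdot y\le0$, Cauchy–Schwarz then gives
$$u(y)\le\max\{a-(\nu\cdot y)^2/v,\ 1-T'^2\}.$$
By the density condition, every point $z^*$ of the tangent plane is a limit of points of $\Gamma/r$. So (A3) gives $u(y)\ge a-(y-z^*)^\top V^{-1}(y-z^*)$ whenever $|z^*|<T'$. Take $z^*=y-V\nu\,(\nu\cdot y)/v$. For large $T'$, the two bounds give
$$u(y)=a-(\nu\cdot y)^2/v\quad\text{when }\nu\cdot y\le0\text{ and }|y|\le CT.$$
The upper bound also gives $U\subset\{\nu\cdot y\ge-\sqrt{av}\}$. Over a neighborhood of $Q_T$, the boundary $\partial U$ is therefore the plane $\nu\cdot y=-\sqrt{av}$, and $\nabla u=2\sqrt{a/v}\,\nu$ there. Now (2) gives (13) for the modified run.

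It remains to compare the two runs. W.h.p., the non-dominated points of either run over $Q_T$ have norm at most $CT$, and all observations of either run lie in $K/r-2\mathbf 1$. Suppose an observation $y'$ dominates a point $y$ of norm at most $CT$. Then the segment $[y',y]$ also lies in $K/r-2\mathbf 1$. By local convergence to the half-space, its length is eventually at most $CT/\min_l\nu_l$, a bound independent of $T'$. On $\Omega$, the two runs have the same observations in $B(0,T'-3)$. For large $T'$, their non-dominated sets over $Q_T$ therefore agree. This proves (13).

Set $p=0$ over flat points. The second moment bound gives uniform integrability, so
$$\limsup_N E\int_H|M_N(w)-p(w)|\,dw\le CT^{-1/2}.$$
For a continuous function $\varphi$ on $H$, we have on $\mathcal E$
$$\int\varphi M_N\,dw=(r/L)^d\sum_{t\in NS}\big(\varphi(\pi\hat f_t)+o(1)\big).$$
Let $N\to\infty$ and then $T\to\infty$. This shows that $(r/L)^d\sum_{t\in NS}\delta_{\pi\hat f_t}\to p\,dw$ in probability. Each $f_t$ with $t\in NS$ is within $Cr$ of the point of $\partial K$ over $\pi\hat f_t$. Since $dw=(\nu\cdot\omega)\,dA$ and $r/(2L)=\sigma/\sqrt{2L}$, the theorem follows. □
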